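\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Teq}{T_{\mathrm{eq}}}

\begin{document}

\title{The Cost of Equal Segments in an In-Order Pipelined Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long messages are reduced by splitting them into segments. On a unidirectional, fully connected, homogeneous system with linear costs and no overlap of communication and computation, the uni-greedy algorithm of Lowery and Langou is optimal among algorithms that process the segments in order. We ask what throughput this optimal algorithm sustains. For $p$ processors and $q\le p/2$ equal segments, we determine its time to within $O(\log\log p)$ rounds. For larger $q$ the error is $O(\sqrt{p\log p})$ rounds. When computation is free and $\log p\ll q\le p$, a segment costs asymptotically $5/2$ rounds, although its work amounts to only $2$. Segments of harmonically decreasing size remove this loss. As $p\to\infty$, the largest possible gain of unequal over equal segmentation tends to an explicit factor, which is $5/4$ when computation is free and approaches $2$ when computation dominates. We also determine, up to absolute constant factors, how far the best segmentation is from the work bound, for every message size.
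\end{abstract}

\section{Introduction}

In a reduction, each of $p$ processors holds a message of size $m$, and the messages must be combined entry-wise on a root processor. Pipelining splits the message into segments, so that different processors can work on different segments at once. Lowery and Langou~\cite{LL} studied unidirectional systems in which every processor handles the segments in order, a rule that keeps the buffers small. They proved that their uni-greedy algorithm is optimal under this rule for every segmentation. They had no formula for its time and evaluated it by simulation.

In this paper, we ask whether the optimal in-order algorithm keeps a large machine busy. Let $\alpha$ be the latency, $\beta$ the inverse bandwidth, and $\gamma$ the computation time per element. Dividing the total work among the processors gives the lower bound $(1-1/p)(2\beta+\gamma)m$. The depth of a reduction tree gives the lower bound $\alpha\log_2p$. One would expect the first bound to be nearly attained once it dominates the second. We show that this fails for every choice of equal segments over a wide range of message sizes, and that it holds for suitable unequal ones.

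For equal segments, we give a formula for the time, up to a lower order error, for all $p\ge4$ and all numbers $q$ of segments (Theorem~\ref{thm:equal}). For example, when $\gamma=0$ and $4\ln p\le q\le p/2$, the number of rounds is
\begin{equation}\label{eq:example}
\tfrac52\,q+\log_z p+O(\ln\ln p),\qquad z=1.389\ldots,\quad z^3(2-z)^2=1 .
\end{equation}
The rate $5/2$ is visible on small machines. With $32$ processors, the first eight segments are completed in rounds $5,8,11,13,16,18,21,23$.

For unequal segments, we show that sizes proportional to $1/(k+\ln p)$, $k=1,\dots,q$, asymptotically attain the work bound. Table~\ref{tab} summarizes the comparison. The ratio in its last row is also, asymptotically, the largest gain possible for any latency and message size (Theorem~\ref{thm:gain}). Lowery and Langou found gains of at most $7.3\%$ for $m=10$, and left open whether longer messages allow more. For the two settings they tested, $\gamma=0$ and $\gamma=\beta$, the limiting ratios are $5/4$ and $4/3$.

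\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & $\gamma\le\beta$ & $\gamma\ge\beta$\\ \hline
Best equi-segmentation & $\frac12(5\beta+3\gamma)m$ & $(2\beta+2\gamma)m$\\ \hline
Harmonic segmentation, and work bound & $(2\beta+\gamma)m$ & $(2\beta+\gamma)m$\\ \hline
Ratio & $(5\beta+3\gamma)/(4\beta+2\gamma)$ & $(2\beta+2\gamma)/(2\beta+\gamma)$\\ \hline
\end{tabular}
\caption{Optimal in-order time, up to a factor $1+o(1)$, when $\alpha\ln p\ll(\beta+\gamma)m\le\alpha p$.}\label{tab}
\end{table}

Finally, we determine how fast the best segmentation approaches the work bound (Theorem~\ref{thm:best}). In the range of Table~\ref{tab}, its relative overhead is $\Theta(1/\ln x)$, where $x=(\beta+\gamma)m/(\alpha\ln p)$. For $\gamma=0$, classical schedules that ignore the order have relative overhead $O(1/\sqrt x)$. So the in-order rule has a cost that no segmentation removes.

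\section{Model}\label{sec:model}

We use the unidirectional model of~\cite{LL}, with linear costs~\cite{Hockney}. There are $p\ge4$ identical, fully connected processors, and the operation is associative and commutative. A processor does one thing at a time: it sends, receives, or computes. We assume $\alpha,\beta>0$ and $\gamma\ge0$.

A \emph{segmentation} is a list of positive sizes $s_1,\dots,s_q$ with sum $m$. Let
\[ a_k=\alpha+\beta s_k,\qquad b_k=\gamma s_k,\qquad c_k=a_k+b_k . \]
A transfer of segment $k$ that starts at time $t$ occupies the sender until $t+a_k$. It occupies the receiver, which also combines the data, until $t+c_k$. With equal segments, the common value of $c_k$ is a \emph{round}.

Each non-root processor sends each segment once, after combining everything it receives for that segment. It is then \emph{released} from the segment. The root never sends, and is released when it holds the result for the segment. A schedule is \emph{in order} if no processor takes part in a transfer of segment $k+1$ before it is released from segment $k$.

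The uni-greedy algorithm schedules one segment after another. Among the processors not yet released from the current segment, it repeatedly pairs the two that are available first, as soon as both are available. If the root is in the pair, it is the receiver.

We write $T$ for the uni-greedy time of a given segmentation, and $T^*$ for its infimum over all segmentations. We write $\Teq$ for its infimum over \emph{equi-segmentations}, in which all sizes are equal except that the last may be smaller. Throughout,
\[ L=\ln p,\qquad \sigma=(\beta+\gamma)m,\qquad W_k=\sum_{i\le k}(a_i+c_i),\qquad W=W_q=2\alpha q+(2\beta+\gamma)m . \]
The total work is $(p-1)W$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Sizes are real numbers. Rounding them up, and discarding the surplus from the end, costs no more than replacing $\alpha$ by $\alpha+\beta+\gamma$. Hence, if $m$ is an integer and $\alpha\ge\beta+\gamma$, then Table~\ref{tab} and Theorem~\ref{thm:best} also hold for integer sizes.

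\section{Pipelined Reductions and Related Work}

When $\gamma=0$, a reduction is a broadcast run backwards. Farley~\cite{Farley} and Cockayne and Thomason~\cite{CT} broadcast $q$ equal segments on a unidirectional system in at most $2q+\log_2p+O(1)$ rounds, with no restriction on the order. Optimizing $q$ gives the overhead $O(1/\sqrt x)$ quoted above. On a bidirectional system the optimum is $q-1+\lceil\log_2p\rceil$ rounds; see Bar-Noy et al.~\cite{BKS} and Tr\"aff~\cite{Traff}. Yang~\cite{Yang} characterizes the optimal bandwidth of collectives on general networks in a fluid model. These results do not address the in-order rule.

Packets of varying size have been used in other models. Wang et al.~\cite{Wang} optimize the fragments sent along a fixed chain of stages with different speeds. Beauquier et al.~\cite{BDP} study the trade-off between rounds and transmission cost in bidirectional broadcasts. For in-order reduction, the only earlier study that we know is the exhaustive search in~\cite{LL}.

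The uni-greedy algorithm is close to the greedy ordering of Givens rotations, studied by Modi and Clarke~\cite{MC} and Cosnard and Robert~\cite{CR}. Cosnard, Muller, and Robert~\cite{CMR} proved that this ordering takes asymptotically $2q$ steps on a matrix with $q$ columns and $o(q^2)$ rows. In that problem the last row to survive a column leaves the computation. In a reduction it must take part in every later segment, and the rate turns out to be different.

We borrow several tools. The staircase in Lemma~\ref{lem:stair} has the shape of the Fibonacci ordering of~\cite{MC}. The use of a coin-tossing adversary in Lemma~\ref{lem:coin} follows Spencer's treatment~\cite{Spencer} of Berlekamp's volume bound for searching with lies~\cite{Berlekamp}. Cooper and Ellis~\cite{CE} compare a rounded halving process with a random walk. Their rounding errors alternate in sign, whereas here they accumulate.

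\section{A Recurrence for the Uni-greedy Algorithm}\label{sec:rec}

For an in-order schedule, let $x_k(0)\ge\dots\ge x_k(p-1)$ be the times at which the processors are released from segment $k$, with $x_0(j)=0$. Define the \emph{delays}
\[ V_k(j)=x_k(j)-W_k\quad(0\le j<p),\qquad V_k(j)=-\infty\quad(j\ge p). \]

\begin{lemma}\label{lem:rec}
For $k\ge1$, the uni-greedy schedule satisfies $V_k(0)=V_k(1)+b_k$ and
\begin{equation}\label{eq:rec}
V_k(j)=\min_{1\le r\le j}\ \max\bigl\{V_k(j+r)+c_k,\ V_{k-1}(j-r)-c_k\bigr\},\qquad 1\le j<p .
\end{equation}
Every in-order schedule satisfies the same relations with $\ge$ in~\eqref{eq:rec}.
\end{lemma}

\begin{proof}
Let $y_1\ge\dots\ge y_{p-1}$ be the start times of the transfers of segment $k$, and let $y_j=-\infty$ for $j\ge p$. The last transfer goes to the root. Hence $x_k(0)=y_1+c_k$, and $x_k(j)=y_j+a_k$ for $1\le j<p$. This gives the first relation.

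The times at which a processor becomes available for segment $k$ form two lists: the $p$ values $x_{k-1}(i)$ and the $p-1$ values $y_i+c_k$. Sort them together as $z_1\ge\dots\ge z_{2p-1}$. Each transfer uses two entries that do not exceed its start time, and no entry is used twice. The transfers starting at $y_j,\dots,y_{p-1}$ use $2p-2j$ entries, so $y_j\ge z_{2j}$. Uni-greedy uses the entries in nondecreasing order, so it has $y_j=z_{2j}$.

Now $z_{2j}$ is the least possible maximum after at most $2j-1$ entries are deleted. The $j$ largest entries of the second list exceed $y_j\ge z_{2j}$. So the $2j-1$ largest entries consist of $j+r-1$ from the second list and $j-r$ from the first, for some $1\le r\le j$. Every such $r$ describes an allowed deletion. Therefore
\[ z_{2j}=\min_{1\le r\le j}\max\{y_{j+r}+c_k,\ x_{k-1}(j-r)\}. \]
Subtracting $W_{k-1}+c_k$ gives the claim.
\end{proof}

All our inductions are on increasing $k$ and, for fixed $k$, on decreasing $j$. One such induction shows that uni-greedy minimizes every $V_k(j)$, which recovers the optimality theorem of~\cite{LL}. From now on $V$ refers to uni-greedy, so that
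\[ T=W+V_q(0). \]

It is useful to read~\eqref{eq:rec} as a game. A gambler with fortune $j$ chooses an integer \emph{stake} $r$, and an adversary chooses the outcome. A \emph{win} raises the fortune by $r$ and adds $c_k$ to the delay. A \emph{loss} lowers the fortune by $r$, subtracts $c_k$ from the delay, and moves to segment $k-1$. To bound $V$ from above we exhibit a stake. To bound it from below we choose an outcome for every stake.

\begin{lemma}\label{lem:basic}
For $k\ge1$:
\begin{enumerate}[(i)]
\item $V_k(j)\ge V_k(2j)+c_k$ for $1\le j<p$;
\item $V_k(0)\ge V_k(1)\ge V_{k-1}(1)\ge0$;
\item $V_k(j)\ge-(c_1+\dots+c_k)$ for $0\le j<p$; and
\item $\sum_{j<p}V_k(j)\ge-W_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $V_k(j)$ is nonincreasing in $j$. Choosing a win gives (i), and always choosing a loss gives (iii). A loss also gives $V_k(2)\ge V_{k-1}(1)-c_k$, which with (i) proves (ii). The work on the first $k$ segments is $(p-1)W_k$, and each processor does its share before it is released from segment $k$. Thus $\sum_jx_k(j)\ge(p-1)W_k$, which is (iv).
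\end{proof}

Let $N_k$ be the number of wins before the $k$th loss in a sequence of fair coin tosses.

\begin{lemma}\label{lem:coin}
Let $k\ge1$ and $1\le j<p$, and let $\bar c$ be the mean of $c_1,\dots,c_k$. If $\Pr(N_k\ge n)>k(j+k)/p$, then $V_k(j)\ge(n-k)\bar c$.
\end{lemma}

\begin{proof}
Start at segment $k$ with fortune $j$, use minimizing stakes, and let the coin choose the outcomes. Whenever the fortune drops to $0$, give the gambler one free unit; this does not increase $V$. Stop at the $k$th loss, or when the fortune is at least $p$. The fortune minus the number of free units is a bounded martingale, and there are at most $k$ free units. So the fortune reaches $p$ with probability at most $(j+k)/p$.

Let $w_k,\dots,w_1$ be the lengths of the runs of wins that precede the first $k$ losses in the unstopped sequence. They are independent and identically distributed, with sum $N_k$. If the fortune does not reach $p$, then~\eqref{eq:rec} gives $V_k(j)\ge\sum_ic_i(w_i-1)$.

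If $N_k\ge n$, then by averaging, one of the $k$ cyclic shifts of $(w_i)$ satisfies $\sum_ic_iw_i\ge n\bar c$. The shifts have the same distribution, so
\[ \Pr\Bigl(\sum_ic_iw_i\ge n\bar c\Bigr)\ge\frac{\Pr(N_k\ge n)}{k}>\frac{j+k}{p}. \]
Hence this event occurs for some sequence on which the fortune does not reach $p$.
\end{proof}

For the upper bounds we use the function
\[ \Lambda(\lambda)=-\ln\bigl(e^\lambda(2-e^\lambda)\bigr)=-\ln\bigl(1-(e^\lambda-1)^2\bigr),\qquad 0\le\lambda<\ln2 . \]
It is strictly convex with $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda(\lambda)/\lambda$ increases from $0$ to $\infty$. For $\lambda\le1/3$ we have $e^\lambda-1\le1.2\lambda$, and hence $\Lambda(\lambda)\le2\lambda^2$.

Fix $\lambda>0$. For those $k\ge0$ with $\lambda c_1,\dots,\lambda c_k<\ln2$, define
\[ \tau_k=\frac1\lambda\Bigl(\ln(2p)+\sum_{i\le k}\Lambda(\lambda c_i)\Bigr),\qquad G_k(t)=\tfrac12e^{\lambda(\tau_k-t)},\qquad g_k(t)=\lfloor G_k(t)\rfloor . \]
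With $z=e^{\lambda c_k}\in(1,2)$ we have $G_k(t-c_k)=zG_k(t)$ and $G_{k-1}(t+c_k)=(2-z)G_k(t)$. Therefore
\begin{equation}\label{eq:g}
g_{k-1}(t+c_k)\le g_k(t)\le g_k(t-c_k),\qquad g_k(t-c_k)+g_{k-1}(t+c_k)\le2g_k(t)+1 .
\end{equation}
All three values of $g$ in~\eqref{eq:g} vanish when $t>\tau_k$. Also, $g_0(t)\ge p$ for $t\le0$.

\section{Equal Segmentation}\label{sec:equal}

In this section all segments have size $m/q$. Let $b$ and $c$ be the common values of $b_k$ and $c_k$, and put
\[ \theta=\frac bc,\qquad\kappa=\max\Bigl\{\frac12,\theta\Bigr\},\qquad
\Phi=\min_{0<\lambda<\ln2}\Bigl(\frac L\lambda+q\max\Bigl\{\kappa,\frac{\Lambda(\lambda)}\lambda\Bigr\}\Bigr). \]
Let $\lambda_\kappa$ solve $\Lambda(\lambda)/\lambda=\kappa$. Since $\Lambda(0.32)<0.16$, we have $\lambda_\kappa>0.32$. The expression being minimized decreases on $(0,\lambda_\kappa]$. So the minimum is attained at some $\lambda\ge\lambda_\kappa$, and
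\begin{equation}\label{eq:phi}
\kappa q\le\Phi\le\kappa q+4L .
\end{equation}
In the lemmas and proofs of this section we measure time in rounds, so that $c=1$ and $b=\theta<1$.

\subsection{Upper Bound}

\begin{lemma}\label{lem:upper}
Fix $0<\lambda<\ln2$, and let
\[ R_k=\tau_0+3+k\max\{\kappa,\Lambda(\lambda)/\lambda\},\qquad F_k(t)=g_k(t)+\lceil2(R_k-t)\rceil . \]
Then $V_k(0)\le R_k+\theta$, $V_k(1)\le R_k$, and $V_k(j)\le t$ whenever $j\ge\max\{2,F_k(t)\}$.
\end{lemma}

\begin{proof}
Note that $R_k\ge\tau_k+3$ and $R_k\ge R_{k-1}+\kappa$. The claims hold for $k=0$, because $F_0(t)\ge p$ for $t\le0$.

Let $k\ge1$ and $\max\{2,F_k(t)\}\le j<p$. We use the stake
\[ r=F_k(t-1)-F_k(t)=2+g_k(t-1)-g_k(t). \]
Then $j+r\ge F_k(t-1)$, so $V_k(j+r)+1\le t$. By~\eqref{eq:g} and $R_k\ge R_{k-1}+1/2$,
\[ j-r\ \ge\ g_{k-1}(t+1)+\lceil2(R_k-t)\rceil-3\ \ge\ F_{k-1}(t+1). \]
If $j-r\ge2$, this gives $V_{k-1}(j-r)-1\le t$, as required.

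Otherwise the display gives $t\ge R_k-2>\tau_k$. Then $r=2$, $j\in\{2,3\}$, and $t\ge R_k-j/2$. For $j=3$ a loss gives at most $R_{k-1}-1\le R_k-3/2\le t$. For $j=2$ it gives at most $R_{k-1}+\theta-1\le R_k-1\le t$. Hence $V_k(j)\le t$ in all cases.

Taking $t=R_k-1$ gives $V_k(2)\le R_k-1$. So $V_k(1)=\max\{V_k(2)+1,V_{k-1}(0)-1\}\le R_k$, and $V_k(0)\le R_k+\theta$.
\end{proof}

\subsection{Lower Bounds}

We first show that no processor gets far ahead of the average pace.

\begin{lemma}\label{lem:stair}
$V_k(j)\ge-\sqrt{2p}$ for all $k$ and all $0\le j<p$.
\end{lemma}

\begin{proof}
For $d\ge1$, let $\nu(d)$ be the positive integer $\nu$ with $\binom\nu2<d\le\binom{\nu+1}2$. We prove that $V_k(j)\ge\nu(p-j)-\nu(p)$. This suffices, since $\nu(p)-1\le\sqrt{2p}$.

The claim is clear for $k=0$, and for $j=0$ it is Lemma~\ref{lem:basic}(ii). Otherwise let $d=p-j$ and $\nu=\nu(d)$, and consider a stake $r$. If $d+r>\binom{\nu+1}2$, then $\nu(d+r)\ge\nu+1$, and we choose a loss. If not, then
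\[ d-r\ge2d-\tbinom{\nu+1}2\ge\tbinom{\nu-1}2+1 . \]
So $j+r<p$ and $\nu(d-r)\ge\nu-1$, and we choose a win.
\end{proof}

The next lemma explains the rate $5/2$. The adversary lets stakes of at most $2$ win and makes larger stakes lose. To keep a fortune, the gambler then needs three wins for every two losses. This adds half a round of delay per segment.

\begin{lemma}\label{lem:linear}
Suppose that $V_{k_0}(j)\ge A-j/2$ for $0\le j<p$, and let $k_0\le k\le q$.
\begin{enumerate}[(i)]
\item If $A+(k-k_0)/2\le p/2-1-\sqrt{2p}$, then $V_k(j)\ge A+(k-k_0-j)/2$ for $0\le j<p$.
\item $V_k(0)\ge\min\{A+\theta(k-k_0),\ p-2-\sqrt{2p}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k>k_0$. For $j\ge p-2$ the bound follows from Lemma~\ref{lem:stair}. For $1\le j\le p-3$, choose a win if $r\le2$ and a loss if $r\ge3$. The chosen term of~\eqref{eq:rec} exceeds the claimed bound by at least $1-r/2$ in the first case and $(r-3)/2$ in the second. For $j=0$ use $V_k(0)\ge V_k(2)+1$.

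(ii) We prove that $V_k(j)\ge\ell_k(j)$ for $0\le j<p$, where
\[ \ell_k(j)=\min\Bigl\{A+\theta(k-k_0)-\frac{1+\theta}2\,j,\ \ p-1-\sqrt{2p}-\max\{j,1\}\Bigr\}. \]
This holds for $k=k_0$ by assumption, and for $j=p-1$ by Lemma~\ref{lem:stair}. Let $k>k_0$ and $1\le j\le p-2$. If $r=1$, choose a win, and note that $\ell_k(j+1)+1\ge\ell_k(j)$. If $r\ge2$, choose a loss. Each of the two terms of $\ell_{k-1}(j-r)$ exceeds the corresponding term of $\ell_k(j)$ by at least $1$, because $j\ge r\ge2$. Finally,
\[ V_k(0)\ge V_k(2)+1+\theta\ge\ell_k(2)+1+\theta\ge\ell_k(0).\qedhere \]
\end{proof}

The initial value $A$ will come from Lemma~\ref{lem:coin} and the following estimate.

\begin{lemma}\label{lem:tail}
If $p$ exceeds an absolute constant, there are positive integers $k\le q$ and $n$, both $O(L)$, such that
\[ \Pr(N_k\ge n)\ge L^5/p\qquad\text{and}\qquad n-k+\kappa(q-k)\ge\Phi-O(\ln L). \]
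\end{lemma}

\begin{proof}
Let $\lambda\ge\lambda_\kappa$ attain $\Phi$, and put $z=e^\lambda$, $u=z/(2-z)$, and $I=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$. Then $\Lambda'(\lambda)=u-1$. The derivative of $(L+q\Lambda(\lambda))/\lambda$ is $(qI-L)/\lambda^2$. It is nonnegative at the minimizer, and zero unless $\lambda=\lambda_\kappa$. So $k^*=L/I$ satisfies $k^*\le q$, with equality unless $\lambda=\lambda_\kappa$. In both cases
\begin{equation}\label{eq:kstar}
\Phi=\frac{L+k^*\Lambda(\lambda)}\lambda+\kappa(q-k^*)=k^*(u-1)+\kappa(q-k^*).
\end{equation}

Let $K(n,k)=n\ln\frac{2n}{n+k}+k\ln\frac{2k}{n+k}$. This function is homogeneous of degree one, and both partial derivatives are at most $\ln2$. Direct substitution gives
\[ I=K(u,1)=(u+1)\,K(z/2,1-z/2). \]
The last factor increases with $z>1$, vanishes at $z=1$, and $z>e^{0.32}$. So it is at least a positive constant, and $(u+1)k^*=O(L)$.

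Put $\eta=1-8(\ln L)/L$, $k=\lceil\eta k^*\rceil$, and $n=\lceil\eta uk^*\rceil$. The second claim follows from~\eqref{eq:kstar}. Also $K(n,k)\le\eta L+2\ln2$. The standard bound $\binom{n+k}n2^{-n-k}\ge e^{-K(n,k)}/(n+k+1)$~\cite[Ch.~11]{CoverThomas} now gives
\[ \Pr(N_k=n)=\frac k{n+k}\binom{n+k}n2^{-n-k}\ge\frac{L^8}{4p\,(n+k+1)^2}\ge\frac{L^5}p.\qedhere \]
\end{proof}

\subsection{Theoretical Results}

\begin{theorem}\label{thm:equal}
In the model of Section~\ref{sec:model}, the optimal in-order time for $q$ equal segments is $T=W+cE$, where
\[ E=\begin{cases}
\Phi+O(\ln\ln p), & q\le p/2,\\[2pt]
\min\bigl\{p,\ \kappa\min\{p,q\}+\theta\max\{q-p,0\}\bigr\}+O(\sqrt{p\ln p}), & q>p/2 .
\end{cases} \]
Moreover, $E\le\Phi+7$ for all $q$.
\end{theorem}

\begin{proof}
We have $E=V_q(0)\ge0$. Lemma~\ref{lem:upper} with the minimizing $\lambda$ gives $E\le\Phi+(\ln2)/0.32+4\le\Phi+7$. Always staking $1$ gives $V_k(j)\le p-j$, so $E\le p$. These bounds and~\eqref{eq:phi} settle the theorem for bounded $p$, so we assume that $p$ is large.

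Let $q\le p/2$, and take $k$ and $n$ from Lemma~\ref{lem:tail}. Lemma~\ref{lem:coin} gives $V_k(j)\ge n-k$ for $1\le j\le2n$, and hence for $j=0$. For $2n<j<p$, Lemma~\ref{lem:basic}(iii) gives $V_k(j)\ge-k\ge n-k-j/2$. So Lemma~\ref{lem:linear} applies with $k_0=k$ and $A=n-k=O(L)$. Use part (i) if $\theta\le1/2$ and part (ii) otherwise. Since $q\le p/2$, either part yields
\[ E\ge n-k+\kappa(q-k)\ge\Phi-O(\ln L). \]

Let $q>p/2$ and $\theta\ge1/2$. The claimed main term is $\min\{p,\theta q\}$. The upper bound follows from $E\le\min\{p,\Phi+7\}$ and~\eqref{eq:phi}. The lower bound is Lemma~\ref{lem:linear}(ii) with $k_0=A=0$.

Let $q>p/2$ and $\theta<1/2$. For the lower bound, apply Lemma~\ref{lem:linear}(i) with $k_0=A=0$ up to $k_1=\min\{q,\lfloor p-2-2\sqrt{2p}\rfloor\}$. Then apply part (ii) with $k_0=k_1$ and $A=k_1/2$. If $q\le p$, the upper bound again follows from~\eqref{eq:phi}.

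It remains to prove the upper bound for $q>p$ and $\theta<1/2$. Use Lemma~\ref{lem:upper} with $\lambda=\sqrt{L/p}\le1/4$. Then $R_p=\tau_0+3+p/2$ and $\tau_p=O(\sqrt{pL})$. For $2\le j<p$, the lemma gives $V_p(j)\le\max\{R_p-j/2,\ \tau_p+1\}$. So, with $A_k=p/2+\tau_p+4+\theta(k-p)$, the bounds
\[ V_k(0)\le A_k+\theta,\qquad V_k(j)\le A_k-\lfloor j/2\rfloor\quad(j\ge1) \]
hold for $k=p$. The stake $\min\{j,2\}$ preserves them for $k>p$, because $A_{k-1}+\theta=A_k$. Hence $E\le p/2+\theta(q-p)+O(\sqrt{pL})$.
\end{proof}

For $\gamma=0$ we have $W=2qc$ and $\kappa=1/2$. At $\lambda_{1/2}=\ln1.389\ldots$, the quantity $I$ of Lemma~\ref{lem:tail} is $0.255\ldots$, and $I$ increases with $\lambda$. So $\lambda_{1/2}$ is the minimizer when $q\ge4L$, which gives~\eqref{eq:example}.

\section{Unequal Segmentation}\label{sec:unequal}

We return to arbitrary segmentations. Let $c_1^*\ge\dots\ge c_q^*$ be the values $c_k$ in sorted order, and define
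\[ D=\max_{1\le k\le\min\{p,q\}}(k+L)\,c_k^*,\qquad \Delta=T-\Bigl(1-\frac1p\Bigr)W=V_q(0)+\frac Wp . \]
Thus $\Delta$ is the average idle time of a processor. We show that $D$ controls it.

\subsection{Upper Bound}

The idea is that all but $k$ processors finish segment $k$ with a small delay. The remaining $k$ can be arranged in a chain, which adds $kc_k$.

\begin{lemma}\label{lem:chain}
If $s_1\ge\dots\ge s_q$, then $T\le W+7D$.
\end{lemma}

\begin{proof}
Let $q'=\min\{p,q\}$ and $\lambda=L/(3D)$. For $k\le q'$ we have $\lambda c_k\le L/(3(k+L))\le1/3$. Hence $\sum_{k\le q'}\Lambda(\lambda c_k)\le2L/9$. Since $\ln(2p)\le3L/2$, we get $\tau_k\le6D$ for $k\le q'$.

We first claim that, for $k\le q'$,
\[ V_k(j)\le t\quad\text{whenever}\quad j\ge k+g_k(t). \]
For $k=0$ the condition forces $t>0$ or $j\ge p$. For $k\ge1$ and $j<p$, use the stake $r=\max\{1,\ g_k(t-c_k)-g_k(t)\}$. Then $j+r\ge k+g_k(t-c_k)$, and~\eqref{eq:g} gives $j-r\ge k-1+g_{k-1}(t+c_k)\ge0$. So both terms of~\eqref{eq:rec} are at most $t$. Letting $t$ decrease to $\tau_k$ gives $V_k(k)\le6D$.

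We now claim that $V_k(j)\le7D-jc_k$ for $1\le k\le q$ and $0\le j\le k$. This is trivial for $j\ge p$. For $j=k<p$ it follows from $V_k(k)\le6D$ and $kc_k\le D$. For $1\le j<\min\{k,p\}$, the stake $1$ gives
\[ V_k(j)\le\max\{7D-jc_k,\ 7D-(j-1)c_{k-1}-c_k\}=7D-jc_k , \]
since $c_{k-1}\ge c_k$. Finally, $V_k(0)=V_k(1)+b_k\le7D$.
\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{lem:idle}
For every segmentation, $W/p\le\Delta$, $\ c_1^*L\le10\Delta$, and $D\le160\Delta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(ii) gives $0\le V_k(1)\le V_q(0)\le\Delta$ for all $k$, and so the first bound. Let $J=\lfloor p/2\rfloor\ge2$. By Lemma~\ref{lem:basic}(iv),
\[ -W\le b_k+J\,V_q(0)+(p-J)V_k(J). \]
Since $b_k\le W$, it follows that
\begin{equation}\label{eq:half}
V_k(j)\ge-V_q(0)-4W/p\ge-4\Delta\qquad(0\le j\le J).
\end{equation}
Iterating Lemma~\ref{lem:basic}(i) gives $c_k\lfloor\log_2J\rfloor\le V_k(1)-V_k(J)\le5\Delta$. As $\lfloor\log_2J\rfloor\ge\max\{1,L/2\}$, we obtain $c_k\le5\Delta$ and $c_kL\le10\Delta$.

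Next fix any $B\ge15\Delta/J$. Let $h_k=\lfloor c_k/B\rfloor$, and define
\[ \delta_k=\begin{cases}B(h_k+1)-c_k,&c_k\ge2B,\\0,&c_k<2B,\end{cases}\qquad d_k=\delta_1+\dots+\delta_k . \]
We claim that
\[ V_k(1)\ge d_k\qquad\text{and}\qquad V_k(j)\ge d_k-Bj\quad(0\le j\le J). \]
This is clear for $k=0$. Let $k\ge1$. By induction $d_{k-1}\le V_{k-1}(1)\le\Delta$. Also $\delta_k\le c_k\le5\Delta$, so $d_k\le6\Delta$.

If $J-h_k<j\le J$, then $d_k-Bj\le6\Delta-BJ+c_k\le-4\Delta$, and~\eqref{eq:half} applies. If $1\le j\le J-h_k$, choose a win for $r\le h_k$ and a loss for $r>h_k$. The win gives at least $d_k-Bj+c_k-Bh_k$. The loss gives at least $d_{k-1}-Bj+B(h_k+1)-c_k$. Both values are at least $d_k-Bj$.

If $c_k\ge2B$, then $V_k(1)\ge V_k(2)+c_k\ge d_k$. Otherwise $V_k(1)\ge V_{k-1}(1)\ge d_{k-1}=d_k$. This also covers $j=0$ and proves the claim. In particular, $d_q\le\Delta$.

Now let $k\le\min\{p,q\}$ and $u=c_k^*$. If $u<60\Delta/J$, then $ku\le60\Delta p/J\le150\Delta$. Otherwise choose $1/B$ uniformly at random in $[2/u,4/u]$, so that $15\Delta/J\le u/4\le B\le u/2$. For each index $i$ with $c_i\ge u$,
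\[ \delta_i\ge\frac u4\bigl(1-\operatorname{frac}(c_i/B)\bigr), \]
where $\operatorname{frac}$ is the fractional part. The number $c_i/B$ is uniform on an interval of length at least $2$, and whole periods cover at least two thirds of this interval. So $\delta_i$ has mean at least $u/12$. There are at least $k$ such indices, and hence $ku\le12\Delta$. In both cases $(k+L)c_k^*\le160\Delta$.
\end{proof}

Together, Lemmas~\ref{lem:chain} and~\ref{lem:idle} give $\Delta=\Theta(D+W/p)$ for every nonincreasing segmentation. They also show that sorting given segments in decreasing order minimizes the idle time up to a constant factor.

\subsection{Theoretical Results}

To make $D$ small, we make $(k+L)s_k$ constant. The \emph{harmonic segmentation} is
\[ s_k=\frac m{H\,(k+L)},\qquad H=\sum_{k=1}^q\frac1{k+L},\qquad q=\bigl\lceil(L+1)(1+\sqrt x)\bigr\rceil,\qquad x=\frac\sigma{\alpha L}. \]

\begin{theorem}\label{thm:best}
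In the model of Section~\ref{sec:model}, the optimal in-order time over all segmentations is
\[ T^*=\Bigl(1-\frac1p\Bigr)(2\beta+\gamma)m+\Theta\Bigl(\alpha L+\frac\sigma p+\min\Bigl\{\frac\sigma{\ln(2+x)},\ \sqrt{\alpha\sigma p}\Bigr\}\Bigr). \]
The harmonic segmentation takes time at most $(2\beta+\gamma)m+O\bigl(\alpha L+\sigma/\ln(2+x)\bigr)$.
\end{theorem}

\begin{proof}
For the harmonic segmentation, $H\ge\ln(1+q/(L+1))\ge\frac12\ln(2+x)$ and $D\le\alpha(q+L)+\sigma/H$. Since $\sqrt x=O(1+x/\ln(2+x))$, we have $\alpha q=O(\alpha L+\sigma/\ln(2+x))$. Lemma~\ref{lem:chain} gives the last claim.

If $\sigma<\alpha p$, then $\sqrt{\alpha\sigma p}>\sigma$, so this also proves the upper bound on $T^*$. If $\sigma\ge\alpha p$, we may instead use $q=\lceil\sqrt{\sigma p/\alpha}\rceil$ equal segments. Then $\alpha q$ and $D\le2p(\alpha+\sigma/q)$ are both $O(\sqrt{\alpha\sigma p})$, and Lemma~\ref{lem:chain} applies again.

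For the lower bound, take any segmentation and let
\[ Z=T-(1-1/p)(2\beta+\gamma)m=\Delta+2(1-1/p)\alpha q . \]
Then $q\le Z/\alpha$. Lemma~\ref{lem:idle} gives $\sigma/p\le Z$, $\alpha L\le10Z$, and $c_k^*\le160Z/(\min\{k,p\}+L)$. Summing over $k$,
\[ \sigma\le160Z\Bigl(\ln\Bigl(1+\frac qL\Bigr)+\frac qp\Bigr)\le160Z\ln\Bigl(1+\frac Z{\alpha L}\Bigr)+\frac{160Z^2}{\alpha p}. \]
If $Z\ge\sigma$, there is nothing more to prove. Otherwise the last logarithm is at most $\ln(2+x)$. One of the two terms on the right is at least $\sigma/2$, so $Z\ge\sigma/(320\ln(2+x))$ or $Z\ge\sqrt{\alpha\sigma p/320}$.
\end{proof}

\begin{theorem}\label{thm:gain}
Consider in-order reductions in the model of Section~\ref{sec:model}, and let
\[ \rho=\max\Bigl\{\frac{5\beta+3\gamma}2,\ 2\beta+2\gamma\Bigr\},\qquad\Gamma=\frac\rho{2\beta+\gamma}. \]
\begin{enumerate}[(i)]
\item For all $\alpha$ and $m$, $\ \Teq/T^*\le\Gamma+O(\ln\ln p/\ln p)$.
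\item If $\sigma/(\alpha\ln p)\to\infty$ and $\sigma\le\alpha p$, then $\Teq\sim\rho m$, while $T^*$ and the time of the harmonic segmentation are both asymptotic to $(2\beta+\gamma)m$.
\end{enumerate}
Consequently, $\sup_{\alpha,m}\Teq/T^*\to\Gamma$ as $p\to\infty$.
\end{theorem}

\begin{proof}
Let $\rho'=\rho-(2\beta+\gamma)=\max\{(\beta+\gamma)/2,\gamma\}$. For equal segments of size $s$ we have $\kappa c=\max\{c/2,\gamma s\}$, so
\begin{equation}\label{eq:kappa}
\rho's\le\kappa c\le\rho's+\alpha/2 .
\end{equation}

(i) Take any segmentation, with $q$ segments, time $T$, and delays $V$. The segmentation into $q$ equal parts has the same $W$, and its round length $c$ is the mean of the $c_k$. Let $\kappa$ and $\Phi$ be its parameters. Since $\Gamma\ge5/4$, \eqref{eq:kappa} gives $W+\kappa qc\le\Gamma W$. By Theorem~\ref{thm:equal},
\[ \Teq\le\Gamma W+c\,(\Phi-\kappa q+7). \]
As $T=W+V_q(0)$ and $V_q(0)\ge0$, it suffices to show that the last term is at most $V_q(0)+O(T\ln L/L)$.

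Lemma~\ref{lem:idle} gives $c\le10T/L$. With~\eqref{eq:phi}, this settles bounded $p$. If $q>L^2$, then $c\le W/q\le T/L^2$, and~\eqref{eq:phi} again suffices.

Let $p$ be large and $q\le L^2$, and take $k$ and $n$ from Lemma~\ref{lem:tail}. For $i\ge1$ we have $\Pr(N_i\ge i)=1/2$, since this is the probability of a majority of wins in $2i-1$ tosses. Therefore
\[ \Pr(N_q\ge n+q-k)\ge\frac{L^5}{2p}>\frac{q(q+1)}p . \]
Lemma~\ref{lem:coin}, applied to the given segmentation, yields
\[ V_q(0)\ge V_q(1)\ge c\,(n-k)\ge c\,(\Phi-\kappa q-O(\ln L)). \]
Since $c\le10T/L$, this proves (i).

(ii) The hypotheses force $p\to\infty$. The claims about $T^*$ and the harmonic segmentation follow from Theorem~\ref{thm:best}. With $q=\lceil L\sqrt x\rceil$ equal segments, Theorem~\ref{thm:equal}, \eqref{eq:phi}, and~\eqref{eq:kappa} give
\[ \Teq\le\rho m+O(\alpha q+\alpha L+\sigma L/q)=\rho m+o(\sigma). \]

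For the lower bound, consider an equi-segmentation with $q+1$ segments. The first $q$ have a common size $s\ge m/(q+1)$. If $q>p/2$, then $T\ge W\ge(2\beta+\gamma)m+\alpha p\ge\rho m$. If $q+1\le\sqrt L$, then Lemma~\ref{lem:idle} gives $T\ge\sigma\sqrt L/10\ge\rho m$ for large $p$.

In the remaining case, apply Lemma~\ref{lem:linear} with $k_0=A=0$ to the first $q$ segments. For large $p$ it gives $V_q(0)\ge\kappa qc$. By Lemma~\ref{lem:basic}(ii) and~\eqref{eq:kappa},
\[ V_{q+1}(0)\ge V_q(1)\ge(q-2)\kappa c\ge\frac{q-2}{q+1}\,\rho'm . \]
Since $q+1>\sqrt L$, we obtain $T\ge(1-o(1))\rho m$.
\end{proof}

\section{Conclusion}

We determined the time of the optimal in-order reduction with equal segments, up to a lower order error, on a unidirectional, fully connected, homogeneous system. When $\alpha\ln p\ll(\beta+\gamma)m\le\alpha p$, every equi-segmentation misses the work bound by an asymptotic factor of at least $5/4$. The harmonic segmentation removes this factor with the same scheduling rule. In this range its overhead is optimal up to a constant.

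These results are asymptotic. The overhead of the best segmentation decreases only logarithmically, so the full gain requires very large systems, and we have not measured it on a machine. The sharp constant in Theorem~\ref{thm:best} remains open.

\end{document}
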